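\documentclass[english]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}

\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bC}{\boldsymbol{C}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pe}{\overline{P}_{e}}

\begin{document}

\title{A Short Proof of the Shaping Bounds for Single Letter Constraints and Mismatched Decoding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Achtenberg and Raphaeli studied a random model of shaping in which each message owns a set of i.i.d.\ words and the transmitter selects one that meets the input constraints. Their main theorem is a Gallager-type error bound, with a corresponding achievable rate, for a decoder that searches all the words. We give a short, self-contained proof in their setting: a memoryless channel with finite alphabets, a generating distribution of full support, and a closed convex constraint set with nonempty interior. The selected word is the first, or a uniformly chosen, word that meets the constraints. The proof never computes the distribution of this word. It sums over the candidates for selection, and one change of measure cancels their number. Neither the counting of types nor the conditional limit theorem is needed. The same inequality gives their rate for matched decoding and, under their symmetry condition, their rate for modified joint typicality decoding.
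\end{abstract}

\section{Introduction}

When the input of a channel is limited in average power or in Hamming weight, a good code should use the input letters with unequal frequencies. Most codes that can be decoded efficiently use them equally often. Trellis shaping \cite{Forney} and related schemes reconcile the two demands by giving each message a whole set of words in a large code and sending one of low cost. The receiver usually runs the decoder of the large code, and so considers many words that are never sent.

Achtenberg and Raphaeli \cite{AR} modeled such schemes by a random code. They call a decoder \emph{matched} if it searches only the selected words, and \emph{mismatched} if it searches the entire large codebook. The selected words are exponentially rare, so the average performance of the large code does not determine that of the mismatched decoder. Their main theorem \cite[Theorems 9 and 10]{AR} bounds the error probability of this decoder and derives an achievable rate. They also find a sufficient size for the sets, a rate for the matched decoder, and a rate for a modified joint typicality (MJT) decoder. In this paper we give a short common proof of all four results.

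The original proof goes through the distribution of the selected word. It compares this distribution with a product distribution, using estimates for type classes and the Pythagorean theorem for divergence. It then applies Gallager's argument and differentiates the exponent in an appendix. For the matched decoder it also develops a modified asymptotic equipartition property from the conditional limit theorem. Conditioning on the selection has one more cost: the other words of the set are no longer i.i.d., since, for example, those rejected by the encoder are known to violate the constraints. The effect is small and is passed over in \cite{AR}, but a proof along those lines has to account for it.

We know of no other proof of the theorem in its stated generality. The shortest argument we know for a rate of this kind is due to B\"ocherer \cite{Boch}. It treats a uniform codebook and letter-typical transmitted words, using Markov's inequality, the law of large numbers and the size of the typical set. To apply it here one would first have to show that the selected word is typical. That would still not give the error bound, to which atypical selected words contribute. Amjad \cite{Amjad} derived error exponents for probabilistic amplitude shaping. Merhav and B\"ocherer \cite{MB} found the exact exponent of constant composition subcodes of random linear codes, by types and duality. Bocharova, Bollauf and Kudryashov \cite{BBK} analyzed coset shaping on the Gaussian channel by volume estimates. In the cost-constrained ensembles of \cite[Section 7.3]{Gal} and \cite{SMG}, every codeword meets the constraints and there is no selection.

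More formally, let the words have length $N$ and i.i.d.\ letters with distribution $p$. Let $q$ minimize the divergence $D(q\Vert p)$ subject to the constraints, and let $d$ be the minimum. For any $\delta>0$, the encoder almost never needs to examine more than $k\approx2^{N(d+\delta)}$ words. On the other hand, every word $\bx$ that meets the constraints satisfies
\[
k\,p(\bx)\leq2^{N\delta}q(\bx).
\]
We can therefore ignore which word was selected and add up the error probabilities of all $k$ candidates. The sum costs only a factor $2^{N\delta}$ more than sending one word drawn from $q$ against independent competitors drawn from $p$.

\begin{example}
Let $p$ be uniform on $\{0,1\}$ and allow at most $\beta N$ ones, where $0<\beta<1/2$. Then $q(1)=\beta$ and $d=1-h(\beta)$, with $h$ the binary entropy. A word $\bx$ of weight $w\leq\beta N$ has
\[
q(\bx)=\beta^{w}(1-\beta)^{N-w}\geq2^{-Nh(\beta)}=2^{Nd}p(\bx).
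\]
Hence the probability that $\bx$ occurs anywhere among $k$ uniform words is at most $2^{N\delta}q(\bx)$.
\end{example}

The individual estimates used below are classical, and each is proved here. Lemma \ref{lem:tilt} is a pointwise form of Csisz\'ar's inequality for information projections \cite{Cs75,Cs84}. Lemma \ref{lem:chernoff} is Chernoff's bound. Theorem \ref{thm:shaping} uses the usual change of measure for large deviation lower bounds \cite{DZ}. The truncated union bound and the parameters $\rho$ and $s$ come from \cite{Gal,PPV}; see also \cite{SMG}. The dependence between a selected index and its codebook is a familiar issue in network coding theorems \cite{MLK,SP}. The transfer of exponentially rare events from a model with one planted word is in the spirit of \cite{AC}. Our contribution is the cancellation in Lemma \ref{lem:sum}, which replaces the analysis of the selected word for all three decoders.

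Section \ref{sec:pre} fixes the assumptions and proves two elementary lemmas. Section \ref{sec:code} describes the code, summarizes the results and proves the basic inequality. Sections \ref{sec:matched} and \ref{sec:mis} apply it to the matched and mismatched decoders, and can be read in either order. Section \ref{sec:special} treats two special cases.

\section{\label{sec:pre}Preliminaries}

Logarithms are to base 2. The following assumptions hold throughout. The channel $W(y|x)$ is memoryless, with finite alphabets $\mathcal{X}$ and $\mathcal{Y}$. The distribution $p$ is positive on $\mathcal{X}$. The constraint set $E$ is a nonempty closed convex set of distributions on $\mathcal{X}$ and, as in \cite[Section III]{AR}, is the closure of its interior in the simplex. Single letter constraints correspond to sets defined by inequalities $\sum_{x}P(x)\varphi_{l}(x)\leq\beta_{l}$. Put
\begin{equation}
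q=\arg\min_{P\in E}D(P\Vert p),\qquad d=D(q\Vert p).
\end{equation}
The distribution $q$ is denoted by $q^{\star}$ in \cite{AR}.

Bold letters denote words of length $N$. Distributions and the channel act on words as products; for example, $p(\bx)=\prod_{n}p(x_{n})$. A word is \emph{admissible} if its empirical distribution lies in $E$, and $A$ is the set of admissible words. The output distributions induced by $p$ and $q$ are $p_{Y}$ and $q_{Y}$. The subscript of an entropy or a mutual information names the input distribution. Under $\Ex_{q}$, the pair $(X,Y)$ has distribution $q(x)W(y|x)$, and $(\bX,\bY)$ consists of $N$ independent such pairs.

\begin{lem}
\label{lem:tilt}Every $\bx\in A$ satisfies $p(\bx)\leq2^{-Nd}q(\bx)$.
\end{lem}
\begin{IEEEproof}
Let $P\in E$ be the empirical distribution of $\bx$. Since $E$ is convex, the function $t\mapsto D(q+t(P-q)\Vert p)$ on $[0,1]$ is smallest at $t=0$. Its right derivative there is thus nonnegative:
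\[
0\leq\sum_{a}\bigl(P(a)-q(a)\bigr)\log\frac{q(a)}{p(a)}=\frac{1}{N}\log\frac{q(\bx)}{p(\bx)}-d.
\]
Letters with $P(a)=q(a)=0$ are omitted. A letter with $q(a)=0<P(a)$ cannot occur, as it would make the derivative $-\infty$.
\end{IEEEproof}

This proof does not use the assumption on the interior of $E$.

\begin{lem}
\label{lem:chernoff}Let $Z_{1},Z_{2},\ldots$ be i.i.d., with finitely many real values and mean greater than $t$. There is $c>0$ such that, for all $N$,
\[
\Pr\Bigl\{\sum_{n\leq N}Z_{n}\leq Nt\Bigr\}\leq\Ex\min\bigl\{1,2^{Nt-\sum_{n\leq N}Z_{n}}\bigr\}\leq2^{-Nc}.
\]
\end{lem}
\begin{IEEEproof}
On the event at the left, the minimum equals 1. Since $\min\{1,u\}\leq u^{\rho}$ for $0\leq\rho\leq1$, the expectation is at most $(\Ex\,2^{\rho(t-Z_{1})})^{N}$. The base equals 1 at $\rho=0$ and has a negative derivative there.
\end{IEEEproof}

\section{\label{sec:code}Shaped code construction}

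We use code construction II of \cite{AR}. Fix a transmission rate $R_{q}\geq0$ and a shaping rate $R_{s}>d$, and let $R=R_{q}+R_{s}$. Each of $\lfloor2^{NR_{q}}\rfloor$ messages owns a \emph{random set} of $\lfloor2^{NR_{s}}\rfloor$ words. All these words are drawn independently from $p(\bx)$. Together they form the \emph{large codebook}, of size $M\leq2^{NR}$. We take $N$ large enough that $M\geq2$.

The encoder selects the first admissible word of each random set, and the selected words form the \emph{shaped code}. A uniform choice among the admissible words gives the same error probabilities, since it amounts to shuffling each set beforehand. Both rules give the selected word the distribution assumed in \cite[Lemma 6]{AR}. Other rules are considered in Section \ref{sec:special}.

Fix any message. Let $\Pe$ be the probability, over the codebook and the channel, that some random set has no admissible word or that the decoder fails to identify the position of the transmitted word. Ties count as errors. This quantity also bounds the conditional error probability given that the shaped code exists. The rate $R_{q}$ is \emph{achievable} if $\Pe\rightarrow0$ for some $R_{s}>d$.

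\subsection{Summary of the Main Results}

For every $R_{s}>d$ the shaped code exists with probability tending to 1 (Theorem \ref{thm:shaping}). The matched decoder achieves every rate
\begin{equation}
R_{q}<I_{q}(X;Y)\label{eq:RM}
\end{equation}
(Theorem \ref{thm:matched}). The main result is Theorem \ref{thm:main}. It bounds $\Pe$ for maximum likelihood decoding over the large codebook, and shows that this decoder achieves every rate
\begin{equation}
R_{q}<I_{q}(X;Y)+D(q_{Y}\Vert p_{Y})-d.\label{eq:RG}
\end{equation}
Under the condition of Theorem \ref{thm:mjt}, the MJT decoder with tolerance $\epsilon$ achieves every rate
\begin{equation}
R_{q}<d_{\epsilon}-d,\label{eq:RMJT}
\end{equation}
where $d_{\epsilon}$ is defined in (\ref{eq:deps}). In \cite{AR} each right-hand side is replaced by its minimum with $H_{p}(X)-d$. We do not need this restriction.

\subsection{Shaping rate}

Fix $0<\delta\leq R_{s}-d$ and put $k=\lfloor2^{N(d+\delta)}\rfloor$. The parameter $\delta$ belongs to the analysis only, so we may take it as small as we wish without changing the code. Let $G$ be the event that every random set has an admissible word among its first $k$ words.

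\begin{thm}
\label{thm:shaping}For all sufficiently large $N$,
\[
\Pr(G^{c})\leq\eta_{N}\triangleq2^{NR_{q}}\exp\bigl(-2^{N\delta/2-2}\bigr).
\]
\end{thm}
\begin{IEEEproof}
By continuity, some $r$ in the interior of $E$ has $D(r\Vert p)<d+\delta/2$. By the weak law of large numbers, for large $N$ the words $\bx\in A$ with $r(\bx)\leq2^{N(d+\delta/2)}p(\bx)$ have total $r$-probability at least $1/2$. Summing over them gives $p(A)\geq2^{-N(d+\delta/2)-1}$, so $k\,p(A)\geq2^{N\delta/2-2}$. A given set fails with probability $(1-p(A))^{k}\leq e^{-kp(A)}$, and there are at most $2^{NR_{q}}$ sets.
\end{IEEEproof}

Note that $\eta_{N}$ tends to zero faster than any exponential.

\subsection{Summing over the candidates}

Number the words of the large codebook $\bC_{1},\ldots,\bC_{M}$, starting with the set of the fixed message. Let $J$ be the position of the transmitted word. In the next lemma, $S$ lists the positions of possible competitors, and $B(\bx,\by)$ is the set of words that may be confused with $\bx$ when $\by$ is received.

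\begin{lem}
\label{lem:sum}Fix a set of positions $S\supseteq\{1,\ldots,k\}$ and sets $B(\bx,\by)\subseteq\mathcal{X}^{N}$. Suppose that, on $G$, the decoder errs at the output $\by$ only if $\bC_{i}\in B(\bC_{J},\by)$ for some $i\in S\setminus\{J\}$. Then, for all sufficiently large $N$,
\[
\Pe\leq\eta_{N}+2^{N\delta}\,\Ex_{q}\min\bigl\{1,(|S|-1)\,p(B(\bX,\bY))\bigr\}.
\]
\end{lem}
\begin{IEEEproof}
For a fixed position $j$, let $F_{j}(\by)$ be the indicator that $\bC_{i}\in B(\bC_{j},\by)$ for some $i\in S\setminus\{j\}$. On $G$ we have $J\leq k$, and $J=j$ implies $\bC_{j}\in A$. Hence
\[
\Pe\leq\eta_{N}+\sum_{j=1}^{k}\sum_{\by}\Ex\bigl[\mathbf{1}\{\bC_{j}\in A\}\,W(\by|\bC_{j})\,F_{j}(\by)\bigr].
\]
The selection no longer appears. Given $\bC_{j}=\bx$, every other word has distribution $p$. By the union bound, the double sum is at most
\[
\sum_{\bx\in A}\sum_{\by}k\,p(\bx)W(\by|\bx)\min\bigl\{1,(|S|-1)\,p(B(\bx,\by))\bigr\}.
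\]
By Lemma \ref{lem:tilt}, $k\,p(\bx)\leq2^{N\delta}q(\bx)$ on $A$. Substitute this and extend the sum to all $\bx$.
\end{IEEEproof}

\section{\label{sec:matched}Matched decoder}

The matched decoder returns the most likely word of the shaped code. Its competitors are admissible, so Lemma \ref{lem:tilt} applies to them as well.

\begin{thm}
\label{thm:matched}If $R_{s}>d$ and $R_{q}<I_{q}(X;Y)$, then $\Pe\rightarrow0$ under matched decoding.
\end{thm}
\begin{IEEEproof}
Let $S$ consist of the first $k$ positions of every set, and let $B(\bx,\by)=\{\bx'\in A:W(\by|\bx')\geq W(\by|\bx)\}$. By Lemma \ref{lem:tilt} and Markov's inequality,
\[
|S|\,p(B)\leq2^{N(R_{q}+\delta)}q(B)\leq2^{N(R_{q}+\delta)}\frac{q_{Y}(\by)}{W(\by|\bx)}.
\]
Apply Lemma \ref{lem:sum}, and then Lemma \ref{lem:chernoff} with $t=R_{q}$ and $Z_{n}=\log\bigl(W(Y_{n}|X_{n})/q_{Y}(Y_{n})\bigr)$. This gives $\Pe\leq\eta_{N}+2^{N(2\delta-c)}$, where $c>0$ does not depend on $\delta$. Take $\delta<c/2$.
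\end{IEEEproof}

\section{\label{sec:mis}Mismatched Decoding}

Both decoders in this section search the large codebook, so we take $S=\{1,\ldots,M\}$.

\subsection{Gallager Exponent}

Consider the decoder that returns the most likely word of the large codebook. For $0\leq\rho\leq1$, define $E_{0}(\rho)$ by
\begin{align*}
2^{-E_{0}(\rho)}=\sum_{y} & \Bigl(\sum_{x}q(x)W(y|x)^{\frac{1}{1+\rho}}\Bigr)\\
 & \cdot\Bigl(\sum_{x}p(x)W(y|x)^{\frac{1}{1+\rho}}\Bigr)^{\rho}.
\end{align*}

\begin{thm}
\label{thm:main}Let $R_{s}>d$. Under maximum likelihood decoding over the large codebook, the following hold.
\begin{enumerate}
\item For every $\delta>0$ there is $N_{\delta}$ such that, for all $N\geq N_{\delta}$ and all $0\leq\rho\leq1$,
\begin{equation}
\Pe\leq2\cdot2^{N\delta}(M-1)^{\rho}\,2^{-NE_{0}(\rho)}.\label{eq:main}
\end{equation}
\item If $R<I_{q}(X;Y)+D(q_{Y}\Vert p_{Y})$, then $\Pe\rightarrow0$. Consequently, every rate satisfying (\ref{eq:RG}) is achievable.
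\end{enumerate}
\end{thm}
\begin{IEEEproof}
We may assume $\delta\leq R_{s}-d$. Take $B(\bx,\by)=\{\bx':W(\by|\bx')\geq W(\by|\bx)\}$. For $s>0$, put
\[
Z_{n}=\log\frac{W(Y_{n}|X_{n})^{s}}{\sum_{a}p(a)W(Y_{n}|a)^{s}}.
\]
Markov's inequality gives $p(B(\bX,\bY))\leq2^{-\sum_{n}Z_{n}}$. By Lemma \ref{lem:sum},
\begin{equation}
\Pe\leq\eta_{N}+2^{N\delta}\,\Ex_{q}\min\bigl\{1,(M-1)2^{-\sum_{n}Z_{n}}\bigr\}.\label{eq:rcu}
\end{equation}

1) Take $s=1/(1+\rho)$. Since $1-s\rho=s$, we have $\Ex_{q}2^{-\rho Z_{1}}=2^{-E_{0}(\rho)}$. By $\min\{1,u\}\leq u^{\rho}$, the last term of (\ref{eq:rcu}) is at most half the right-hand side of (\ref{eq:main}). So is $\eta_{N}$ for large $N$, uniformly in $\rho$, because $E_{0}$ is continuous and hence bounded on $[0,1]$.

2) Take $s=1$. Then
\[
\Ex_{q}Z_{1}=\Ex_{q}\log\frac{W(Y|X)}{p_{Y}(Y)}=I_{q}(X;Y)+D(q_{Y}\Vert p_{Y})>R.
\]
By (\ref{eq:rcu}) and Lemma \ref{lem:chernoff}, $\Pe\leq\eta_{N}+2^{N(\delta-c)}$, where $c>0$ does not depend on $\delta$. Take $\delta<c$. Finally, if (\ref{eq:RG}) holds, the condition on $R$ is met when $R_{s}$ is close enough to $d$.
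\end{IEEEproof}

Part 1 is \cite[Theorem 9]{AR}, with 2 in place of the factor $(N+1)^{|\mathcal{X}|}$. Part 2 is the conclusion of \cite[Theorem 10 and Appendix]{AR}.

\subsection{Modified Joint Typicality Decoder}

Fix $\epsilon>0$ and put
\begin{align*}
f_{1}(x,y) & =-\log\bigl(p(x)W(y|x)\bigr)-H_{p}(X,Y),\\
f_{2}(x,y) & =-\log q_{Y}(y)-H_{q}(Y).
\end{align*}
The MJT decoder looks for a unique word $\bx$ of the large codebook with $|\sum_{n}f_{1}(x_{n},y_{n})|<N\epsilon$. Let $\Lambda$ be the set of distributions on $\mathcal{X}\times\mathcal{Y}$ under which the means of both $f_{1}$ and $f_{2}$ lie in $[-\epsilon,\epsilon]$.\footnote{In \cite{AR} the definition of $\Lambda$ is printed without the minus signs before the logarithms. The typical sets from which it is derived there give the signs used here.} Define
\begin{equation}
d_{\epsilon}=\min_{P\in\Lambda}D(P\Vert p\times q_{Y}).\label{eq:deps}
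\end{equation}

\begin{thm}
\label{thm:mjt}Suppose that $H(W(\cdot|x))-\log p(x)$ does not depend on $x$. If $R_{s}>d$ and $R<d_{\epsilon}$, then $\Pe\rightarrow0$ under MJT decoding.
\end{thm}
\begin{IEEEproof}
Averaging the constant in the hypothesis over $p$ shows that it equals $H_{p}(X,Y)$. Averaging it over $q$ then gives $\Ex_{q}f_{1}=0$. Also $\Ex_{q}f_{2}=0$, so $\Lambda$ is nonempty.

Let $T$ be the set of pairs $(\bx,\by)$ with $|\sum_{n}f_{l}(x_{n},y_{n})|<N\epsilon$ for $l=1,2$. Take $B(\bx,\by)=\{\bx':(\bx',\by)\in T\}$ if $(\bx,\by)\in T$, and $B(\bx,\by)=\mathcal{X}^{N}$ otherwise. Since $f_{2}$ depends only on $y$, Lemma \ref{lem:sum} applies and gives
\[
\Pe\leq\eta_{N}+2^{N\delta}\bigl[\Ex_{q}\mathbf{1}_{T^{c}}+2^{NR}(p\times q_{Y})(T)\bigr].
\]
Lemma \ref{lem:chernoff}, applied to $\pm f_{1}$ and $\pm f_{2}$ with $t=-\epsilon$, gives $\Ex_{q}\mathbf{1}_{T^{c}}\leq4\cdot2^{-Nc}$. The set $\Lambda$ is a closed convex set of distributions on the support of $p\times q_{Y}$, and it contains the empirical distribution of every pair in $T$. Apply Lemma \ref{lem:tilt} to $p\times q_{Y}$ and $\Lambda$, and sum over $T$. This gives $(p\times q_{Y})(T)\leq2^{-Nd_{\epsilon}}$. Take $\delta<\min\{c,d_{\epsilon}-R\}$.
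\end{IEEEproof}

\section{\label{sec:special}Special cases}

\subsection{Minimum energy selection}

The selection rule was used only to ensure that, on $G$, each selected word is admissible and lies among the first $k$ words of its set. When $\delta=R_{s}-d$, these $k$ words are the whole set. For this $\delta$ and large $N$, the bound (\ref{eq:main}) therefore holds for every rule that selects an admissible word whenever there is one. The rule may even depend on the entire codebook.

The rates (\ref{eq:RM}) and (\ref{eq:RG}) remain achievable with any such rule, and so does (\ref{eq:RMJT}) under the condition of Theorem \ref{thm:mjt}. Indeed, a constant $c$ that serves in Lemma \ref{lem:chernoff} for one value of $t$ serves for all smaller values. It can thus be held fixed while $R_{s}$ decreases towards $d$, until $\delta=R_{s}-d$ is as small as the proofs require.

For a single power constraint, this covers the choice of the word of least energy, which is the rule used in trellis shaping. In \cite[Section III]{AR} that rule is related to the model by an informal argument.

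\subsection{When the naive rate is achievable}

The naive rate of \cite{AR} is $I_{p}(X;Y)-d$. The threshold in part 2 of Theorem \ref{thm:main} can be written as
\[
\Ex_{q}\log\frac{W(Y|X)}{p_{Y}(Y)}=\sum_{x}q(x)\,D\bigl(W(\cdot|x)\Vert p_{Y}\bigr),
\]
and $I_{p}(X;Y)$ is the same sum with weights $p(x)$. Hence (\ref{eq:RG}) is the naive rate whenever $D(W(\cdot|x)\Vert p_{Y})$ does not depend on $x$. This includes the binary symmetric channel with uniform $p$, for which the agreement was observed in \cite{AR}.

\section{Conclusions}

For finite alphabets and a convex constraint set with nonempty interior, the bounds of \cite{AR} follow from two facts. About $2^{Nd}$ candidates suffice to find an admissible word, and each admissible word is at least $2^{Nd}$ times more likely under $q$ than under $p$. In a sum over the candidates these factors cancel. What remains is an ordinary random coding estimate with independent words, and the three decoders differ only in the competitors and confusion sets inserted into it.

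\end{document}
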